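# Partially Observable Markov Decision Processes with Perturbed Rewards: A Threshold at One Half and Stably Curved Frontiers

Claude

*Autonomous unpublished manuscript*

This paper asks whether a small random change in the rewards removes the degeneracies of a discounted partially observable Markov decision process (POMDP) with finite state, action, and observation sets. Transition and observation probabilities are held fixed. If the discount factor $\beta$ is at most $1/2$, then for every model and initial belief, and almost every reward, the optimal policy is unique and value iteration identifies each of its actions in finite time. For every $\beta>1/2$, there is a model with an open ball of rewards throughout which there are uncountably many optimal policies, none of them computable. For rewards of period $k$, the threshold lies at $\beta^k=1/2$.

The geometry of the solution also changes, although we do not locate that transition exactly. If $\beta^k<1/2$, then for almost every reward an $n$-state value function has zero Hessian almost everywhere, and $o(\varepsilon^{-(n-1)/2})$ vectors approximate it within $\varepsilon$. If $\beta>2^{-1/10}\approx0.933$, there is a model whose continuation-value frontier contains a positively curved analytic hypersurface for every stationary reward in an open ball. That model requires $\Theta(\varepsilon^{-(n-1)/2})$ vectors.

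*Subject classifications:* dynamic programming: Markov; mathematics: convexity; analysis of algorithms: computability.

## 1. Introduction and Literature Review

Degeneracy in a finite Markov decision process is easy to remove. After an arbitrarily small random change in the rewards, each state has a single optimal action, whatever the discount factor. Partially observable Markov decision processes (POMDPs) have more serious degeneracies. An optimal policy makes infinitely many decisions, exact questions about it can be undecidable, and the value function can have infinitely many pieces. It is tempting to attribute these difficulties to exact coincidences in the data and to expect a perturbation to remove them.

The issue has a geometric form. Zhang (2010) describes a POMDP by its continuation-value frontier, the upper surface of the set of value vectors of all policies. The frontier is generated by Minkowski sums and convex hulls, and is polyhedral over a finite horizon. Zhang (2010, §3.1) leaves open whether its infinite-horizon limit can be a smooth surface. Behind this question lies another. If a curved frontier requires the values of different actions to meet tangentially, can it survive any change in the rewards?

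In this paper, we show that the answers depend on the discount factor $\beta$. For $\beta<1/2$, a random bonus on each action almost surely makes the optimal policy from a given belief unique and leaves no curved piece on the frontier. For any $\beta$, the same is true of bonuses with period $k$, provided that $\beta^k<1/2$.

Above the threshold, perturbation can fail completely. For every $\beta>1/2$, we construct a POMDP that solves a prescribed linear switching problem exactly, for all rewards in an open ball. Two consequences follow. Optimal policies can be noncomputable throughout such a ball. For $\beta>2^{-1/10}$, which includes the customary value $0.95$, the frontier can contain an analytic surface of positive curvature throughout such a ball. Thus, smooth surfaces do arise, and they can do so with no tuning of the rewards.

The construction relies on a feature of partial observability. Expected rewards depend on the joint distribution of states and actions, whereas incentives also depend on what the decision maker knows. We record a decision in that knowledge while leaving the discounted state-action frequencies unchanged.

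We next review related work, beginning with operations research. Smallwood and Sondik (1973) establish piecewise linearity over a finite horizon, and Sondik (1978) studies policies for which it persists over an infinite horizon. Bean and Smith (1984) connect uniqueness of an infinite-horizon optimum with the existence of planning horizons. Ryan and Bean (1989) discuss degeneracy in sequential decision problems and its removal by cost perturbation. Our question is whether a perturbation can succeed while remaining stationary or periodic. Anderson and Montúfar (2026) find curved boundaries for the value sets of memoryless stochastic policies. Those sets differ from the frontier, which allows all history-dependent policies.

In computer science, Papadimitriou and Tsitsiklis (1987) prove that finite-horizon POMDPs are PSPACE-complete. Madani et al. (2003) prove undecidability of infinite-horizon problems, including discounted threshold problems. Because discounted values can be approximated, the latter difficulty is confined to instances whose value equals the threshold exactly. Random perturbation removes many difficulties of this kind (Mulmuley et al. 1987, Spielman and Teng 2004). We know of no earlier result on noncomputable optimal policies, or curved frontiers, over an open set of rewards in a discounted POMDP.

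Several of our tools come from elsewhere. The role of $1/2$ in Lemma 1 parallels the transversality condition for self-affine sets (Falconer 1988, Solomyak 1998). Lemma 2 is a form of the estimates for singular sets of convex functions in Alberti et al. (1992), and Lemma 3 refines the covering argument of Dudley (1974). The construction uses the stochastic representation of signed matrices (Turakainen 1969) and the one-time pad (Shannon 1949). Its applications use the self-affinity of the parabola (see Bandt and Kravchenko 2011) and the encoding of Diophantine equations by matrix products (see Salomaa and Soittola 1978).

Section 2 describes the model. Section 3 treats discount factors below the threshold. Section 4 presents the construction, and §5 derives its consequences. Section 6 concludes. All proofs are in the appendix.

## 2. Model Description and Perturbations

There are $n\ge2$ states, a finite action set $A$, a finite observation set $\Theta$, and a discount factor $\beta\in(0,1)$. Periods are numbered $0,1,\ldots$. Action $a$ earns the reward vector $g^a$ and moves the state according to the stochastic matrix $P^a$. The diagonal matrix $R^a(\theta)$ lists the probabilities of observing $\theta$ in each new state. We call these matrices the *dynamics* and write $M^{a\theta}=P^aR^a(\theta)$.

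Beliefs are row vectors. A *history* $w$ is a finite sequence of action-observation pairs, $|w|$ is its length, and $M_w$ is the corresponding matrix product. Starting from $\pi$, the unnormalized belief after $w$ is $\pi M_w$. For a nonnegative vector $y$, let $|y|$ be the sum of its entries.

Policies are deterministic and history dependent. Let $U$ be the closed convex hull of their value vectors. The *continuation-value frontier* is the closure of the set of $u\in U$ that maximize $\pi u$ for some strictly positive belief $\pi$. For $y\ge0$,

$$V_g(y)=\max_{u\in U}yu=\max_a Q^a_g(y),\qquad Q^a_g(y)=yg^a+\beta\sum_\theta V_g(yM^{a\theta}).$$

A policy is optimal at $\pi$ exactly when it maximizes $Q_g^a$ after every history of positive probability. We identify policies that agree on all such histories. In the maximum norm, at every belief,

$$|Q^a_g(\pi)-Q^a_{g'}(\pi)|\le \|g-g'\|_\infty/(1-\beta).\tag{1}$$

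Let $\mathcal N(\varepsilon)$ be the smallest number of vectors in $U$ whose upper envelope is within $\varepsilon$ of $V_g$ at all beliefs.

A reward is *$k$-periodic* if it may also depend on the period modulo $k$. The definitions above then refer to period $0$, and $V^{(t)}$ denotes the value function from period $t$. Rewards are stationary unless stated otherwise.

**Definition 1.** A *bonus* is a vector $c\in\mathbb R^{|A|k}$. It adds $c_{aj}$ to the reward whenever action $a$ is taken in a period congruent to $j$ modulo $k$, regardless of the state. The coefficient of $c_{aj}$ in the value of a policy is its $(a,j)$-*count*.

"Almost every" refers to Lebesgue measure. The results of §3 for almost every bonus hold for any base reward. By Fubini's theorem, they also hold for almost every $k$-periodic reward.

## 3. Regularity Below the Threshold

### 3.1. Uniqueness of the Optimal Policy

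Under heavy discounting, later decisions cannot make up for the bonus attached to the current one.

**Lemma 1.** *Suppose that $\beta^k<1/2$, and let $\kappa=(1-2\beta^k)/(1-\beta^k)$. Two policies start from $y\ge0$ in period $t$, and only the first begins with action $a$. Then the $(a,t\bmod k)$-count of the first, discounted to period $t$, exceeds that of the second by at least $\kappa|y|$.*

**Theorem 1.** *Fix any dynamics and initial belief.*

1. *If $\beta^k<1/2$, then for every $k$-periodic reward and almost every bonus, the optimal policy is unique.*
2. *If $\beta\le1/2$, the optimal policy is unique for almost every stationary reward.*

*In both cases, given the data to arbitrary precision, value iteration identifies in finite time the action of this policy after any history that it reaches with positive probability.*

### 3.2. Absence of Curvature

Curvature could still accumulate from infinitely many small changes of policy. To exclude this, we measure all the ties that occur along a segment of beliefs. The widths of the terms in a Minkowski sum add, so ties after different observations cannot cancel. The following lemma then bounds their total weight.

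**Lemma 2.** *If $F:\mathbb R\times\mathbb R^D\to\mathbb R$ is convex, then $\sum_{s\in[0,1]}\operatorname{diam}\partial F(s,c)<\infty$ for almost every $c$.*

A second lemma connects curvature with approximation.

**Lemma 3.** *Every POMDP satisfies $\mathcal N(\varepsilon)=O(\varepsilon^{-(n-1)/2})$. If its value function has zero Hessian at almost every belief, then $\mathcal N(\varepsilon)=o(\varepsilon^{-(n-1)/2})$.*

**Theorem 2.** *Suppose that $\beta^k<1/2$. Fix any dynamics and any $k$-periodic reward.*

1. *On each fixed open segment of beliefs, for almost every bonus, the distributional second derivative of the value function is a sum of point masses.*
2. *For almost every bonus, the value function has zero Hessian at almost every belief, and $\mathcal N(\varepsilon)=o(\varepsilon^{-(n-1)/2})$.*

In particular, for almost every bonus the frontier contains no $C^2$ hypersurface of positive Gaussian curvature. Such a piece would give a positive definite Hessian on an open set of beliefs.

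## 4. Decisions That Rewards Cannot Distinguish

### 4.1. Switching Systems

For a square matrix $C$, let $\|C\|$ be the largest sum of absolute values in any row or column. A *switching system* consists of $N\times N$ matrices $C_0,C_1$ of norm less than one and column vectors $r_0,r_1$. Its value at a row vector $h$ is

$$W(h)=\max_{m_1,m_2,\ldots\in\{0,1\}}\ \sum_{i\ge1}hC_{m_1}\cdots C_{m_{i-1}}r_{m_i}.$$

Let $W_m(h)$ be the maximum subject to $m_1=m$.

Fix $\beta>1/2$. Let $\ell$ be the least integer $\ell\ge4$ with $\beta+\cdots+\beta^{\ell-1}>1$, and put $L=2\ell+2$.

**Theorem 3.** *Consider a switching system with $\|C_0\|,\|C_1\|<\beta^L$. There are a six-action POMDP with discount factor $\beta$, an affine map $h\mapsto\pi(h)$ from $[-1,1]^N$ to its beliefs, and an open ball of rewards with the following property. For every $g$ in the ball, there are an affine function $\phi_g$ and a number $\lambda_g>0$ such that*

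$$V_g(\pi(h))=\phi_g(h)+\lambda_gW(h).\tag{2}$$

*Two actions are labeled $a_0,a_1$, and the optimal actions at $\pi(h)$ are exactly those $a_m$ with $W_m(h)=W(h)$. The construction is rational if $\beta$ and the switching system are rational.*

The ball is full-dimensional, so every state-action reward can be changed independently. The rest of this section describes the model.

### 4.2. Balanced Routines

The actions are $a_0,a_1,b_0,b_1$, *mask*, and *close*. The state includes a coin, redrawn in every period, that shows heads with probability

$$\vartheta=\frac{\beta+\cdots+\beta^{\ell-1}-1}{2\beta^2}.$$

We have $0<\vartheta<1$. For $\ell=4$, the upper bound follows from $(1-\beta)(1+\beta^2)>0$. For $\ell>4$, the numerator is at most $\beta^{\ell-1}$.

Write $\bar m=1-m$. *Routine $m$* consists of the following actions at steps $0,\ldots,L-1$:

$$\underbrace{a_m,\ a_{\bar m},\ a_*,\ a_{\bar m},\ldots,a_{\bar m}}_{\ell\text{ steps}},\quad \text{mask},\quad \underbrace{b_m,\ b_{\bar m},\ b_*,\ b_{\bar m},\ldots,b_{\bar m}}_{\ell\text{ steps}},\quad\text{close}.$$

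Each index $*$ equals $m$ if the coin in the state at the *preceding* step showed heads, and equals $\bar m$ otherwise. The choice of $\vartheta$ gives

$$1+\vartheta\beta^2=\tfrac12(1+\beta+\cdots+\beta^{\ell-1}).\tag{3}$$

Hence every action has the same expected discounted frequency in both routines.

### 4.3. The Data Register

Choose $\gamma$, $\eta$, and $\tau>0$ so that, for both $m$,

$$\|C_m\|<\gamma<\beta^L,\qquad 0<\eta<\frac{1-\beta}{1+\beta},\qquad \tau\|r_m\|_1\le\min\{\eta,\,1-\|C_m\|/\gamma\}.$$

Put $p=\gamma/\beta^L$, and define matrices on $\mathbb R^{N+2}$ by

$$(h,o,v)B_m=(hC_m/\gamma,\ \tau hr_m,\ v).$$

Let $J=\{1,\ldots,N+2\}\times\mathbb Z_\ell$, so that a vector in $\mathbb R^J$ has $\ell$ slots. The matrix $\widehat B_m$ moves each slot to the next one cyclically, and multiplies the contents leaving slot $0$ by $B_m$. Thus $\|\widehat B_m\|\le1$.

The *data register* is a pair $(j,\sigma)\in J\times\{-1,1\}$. It has *bias* $y\in[-1,1]^J$ if its distribution is $(1+\sigma y_j)/(2|J|)$.

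Any matrix $B$ with $\|B\|\le1$ can be *applied* to the register as follows. Choose a doubly stochastic $S$ with $S_{jj'}\ge|B_{jj'}|$. For example, add to $(|B_{jj'}|)$ the product of its row and column deficits divided by the total deficit, if that total is positive. Move $j$ to $j'$ with probability $S_{jj'}$, and multiply $\sigma$ by a fresh random sign with mean $B_{jj'}/S_{jj'}$. This changes the bias from $y$ to $yB$.

### 4.4. States, Transitions, and Observations

A *node* is a triple $(m,t,\alpha)$, where $1\le t\le2\ell$ and $\alpha$ is an action that routine $m$ can take at step $t$. There is one further node, *end*. Given the current coin, the *successor* of $(m,t,\alpha)$ is $(m,t+1,\alpha')$, where $\alpha'$ is the action prescribed next. If $t=2\ell$, the successor is *end*.

Distinct nodes with the same action have distinct successors. Indeed, a successor other than *end* determines $(m,t)$, and at step $2\ell$ the action $b_{\bar m}$ determines $m$.

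A *working state* consists of the data register, the coin, a *mask bit*, and one *key bit* at each node. Bits take values $\pm1$, and freshly drawn bits are independent and fair. There are also two *guess states*, labeled $\pm1$, and an absorbing *sink*.

Action $\alpha$ has the following effects in a working state.

1. Actions $a_0,a_1$ leave the data register unchanged. Action $b_m$ applies $\widehat B_m$. Mask multiplies $\sigma$ by the current mask bit. Close multiplies $\sigma$ by the current key bit at *end*.
2. The key bit at each node $(m,t,\alpha)$ moves to its successor. Every node that receives no bit gets a fresh one. The coin and mask bit are then redrawn. In particular, close refreshes all these components.
3. After close, with probability $1-p$, the system goes to a guess state instead. Its label is the updated $\sigma$ if $j$ is one of the last two coordinates of a slot, and a fresh bit otherwise.

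From a guess state, every action leads to the sink.

Every observation tells whether the new state is a working state, a guess state, or the sink. On arrival in a working state, every action except close also reveals the new coin and mask bit. Action $a_m$ additionally reveals the new key bit at $(m,1,a_{\bar m})$. That node has no predecessor, so this bit is always fresh. Nothing else is revealed.

The center $g^\circ$ of the reward ball is zero except in the guess states. There, $a_0$ earns the label and $a_1$ earns its negative.

Let $\pi[y]$ be the belief on working states in which the register has bias $y$ and all other components are independent and freshly drawn. Let $y(h,o)$ contain $(h,o,1)$ in slot $0$ and zeros elsewhere. The map in Theorem 3 is $\pi(h)=\pi[y(h,0)]$.

### 4.5. Obedient Policies

**Definition 2.** A policy is *obedient* if it performs routines consecutively while in working states. In a guess state, it takes $a_0$ if the posterior mean of the label is positive, and $a_1$ otherwise.

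The key bits enforce the routines: a departure either delays the final reward or destroys the information needed to earn it.

**Lemma 4.** *There is $\Delta>0$ with the following property under $g^\circ$. After any obedient history from any $\pi(h)$, before the sink is reached, every disobedient action has a $Q$-value at least $\Delta$ below the optimum.*

The first half of a routine commits the decision maker to $m$ without changing the data. The second half changes the data behind a mask drawn after the commitment.

**Lemma 5.** *Let $h\in[-1,1]^N$, $|o|\le\eta$, and $s=\pm1$. For every reward $g$, the expected discounted reward during a routine from $\pi[y]$, where $y=s\,y(h,o)$, is an affine function $F_g(y)$ that is the same for both routines.*

*After routine $m$, the decision maker knows a fair sign $s'$, independent of the history before the routine and of whether a guess state is entered. The posterior is $\pi[s'y(hC_m/\gamma,\tau hr_m)]$ with probability $p$. Otherwise, it is a belief on guess states with mean $s'(1+\tau hr_m)/|J|$.*

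## 5. Persistent Degeneracy Above the Threshold

### 5.1. Noncomputable Optimal Policies

Theorem 3 preserves both exact ties and arbitrarily small strict preferences. This makes the threshold in Theorem 1 sharp.

**Theorem 4.** *For every $\beta>1/2$, there are six-action dynamics, an initial belief, and an open ball of rewards such that:*

1. *For every reward in the ball, there are uncountably many optimal policies, and none is computable.*
2. *For almost every reward in the ball, no optimal policy is computable even with the binary digits of that reward as an oracle.*

*The dynamics and initial belief are rational if $\beta$ is rational.*

The theorem concerns exact optimality. For computable data, truncating the horizon still gives an $\varepsilon$-optimal policy.

### 5.2. Stably Curved Frontiers

**Theorem 5.** *For every $\beta>2^{-1/10}$, there are eight-action dynamics on $n$ states and an open ball of rewards such that, for every $g$ in the ball and every belief with $\pi_1>0.9$,*

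$$V_g(\pi)=\pi v_g+\mu_g\left(\frac{4\pi_1^2}{1+\pi_1}+\sum_{i=2}^n\frac{\pi_1^2}{1+\pi_i}\right),\tag{4}$$

*where $v_g$ is a vector and $\mu_g>0$. Consequently, the frontier contains an $(n-1)$-dimensional real-analytic hypersurface of positive Gaussian curvature, and $\mathcal N(\varepsilon)=\Theta(\varepsilon^{-(n-1)/2})$.*

The construction has $n=2^{28}+5$ states. We have made no attempt to reduce this number.

### 5.3. Periodic Rewards

Slowing down these models shows how long the period of a perturbation must be.

**Corollary 1.** *If $\beta^k>1/2$, the conclusions of Theorem 4 hold for some dynamics, initial belief, and open ball of $k$-periodic rewards. If $\beta^k>2^{-1/10}$, there are dynamics and a segment of beliefs on which the value function has a positive second derivative for every $k$-periodic reward in an open ball.*

Thus, apart from the boundary case, periodic perturbation guarantees uniqueness exactly when the period exceeds the half-life $\log2/\log(1/\beta)$ of the discounting.

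## 6. Conclusion

We have determined the discount factors for which random stationary rewards guarantee a unique optimal POMDP policy that can be computed from the data. The threshold is $1/2$. Strictly below it, perturbation also removes curvature from the continuation-value frontier. For discount factors near one, a positively curved frontier can survive every small change in the rewards.

Three questions remain. First, we have not determined whether curvature can persist when $1/2\le\beta\le2^{-1/10}$. Second, our examples are large, and the smallest state space that permits them is unknown. Third, their dynamics are chosen carefully and depend on $\beta$. Our results do not settle what happens above the threshold when transition and observation probabilities are perturbed as well.

## Appendix. Proofs of Lemmas and Theorems

**Proof of Lemma 1.** The first count is at least $|y|$. The second is at most $|y|(\beta^k+\beta^{2k}+\cdots)$. The difference between these bounds is $\kappa|y|$. □

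**Proof of Theorem 1.** (1) Fix a history $w$ with $\pi M_w\ne0$. The value from $\pi M_w$ in period $|w|$ is convex in the bonus, and so is differentiable almost everywhere. The count vector of each optimal continuation is a subgradient. At a point of differentiability these vectors coincide, and Lemma 1 permits only one optimal action. There are countably many histories, which proves the claim.

(2) Only $\beta=1/2$ remains. Fix one of the countably many reachable beliefs, say $\pi$. The value of a policy is $\sum_a\rho^ag^a$, where $\rho^a$ is its vector of discounted state frequencies under action $a$. By the same differentiability argument, for almost every $g$ all optimal policies have the same $(\rho^a)_a$.

Suppose that two actions $a\ne b$ are optimal. Then $\rho^a\ge\pi$ and $\rho^b\ge\pi$. The total mass is $2$, so $\rho^a=\rho^b=\pi$ and all other frequencies vanish. An optimal policy that starts with $b$ therefore takes $a$ forever afterward.

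The policy "always $a$" is thus optimal at each of the subsequent unnormalized beliefs. Their discounted sum is $\rho^a=\pi$. The vectors at which a fixed policy is optimal form a closed convex cone, so "always $a$" is optimal at $\pi$. But this policy has $\rho^b=0$, a contradiction.

Finally, finite-horizon $Q$-values converge with a known geometric error bound. When there is only one optimal action, increasing the horizon and the precision eventually separates it from all others. □

**Proof of Lemma 2.** Measure diameters in the maximum norm. For $z=(s,c)$ and $0<\rho<1$, put

$$\delta_\rho(z)=\sum_{i=0}^{D}\big[F(z+\rho e_i)+F(z-\rho e_i)-2F(z)\big].$$

After subtracting a supporting affine function at $z$, the function $F$ lies between $0$ and $\delta_\rho(z)$ on the $\ell_1$-ball of radius $\rho$ about $z$. Hence

$$\operatorname{diam}\partial F(z')\le4\delta_\rho(z)/\rho\qquad\text{if }\|z'-z\|_1\le\rho/2.$$

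Given finitely many points of $[0,1]$, the intervals of length $\rho$ centered at them are disjoint for small $\rho$. Integrating over these intervals, and then taking the supremum over finite sets, gives

$$\sum_{s\in[0,1]}\operatorname{diam}\partial F(s,c)\le\liminf_{\rho\to0}\frac4{\rho^2}\int_{-1}^{2}\delta_\rho(s,c)\,ds.$$

For a $K$-Lipschitz function of one variable, the integral of a second difference over an interval telescopes and is at most $2K\rho^2$. The integral of $\delta_\rho$ over any bounded box is therefore $O(\rho^2)$. By Fatou's lemma, the right side above is finite for almost every $c$. □

**Proof of Lemma 3.** Put $d=n-1$, and identify beliefs with a simplex $\Pi\subset\mathbb R^d$. The formula $\max_{u\in U}\pi u$ extends the value function to a Lipschitz convex function $f$ on $\mathbb R^d$. Each of its supporting affine functions comes from a vector in $U$.

Every $z\in\mathbb R^d$ has a unique decomposition $z=x(z)+y(z)$ with $y(z)\in\partial f(x(z))$. Both maps are 1-Lipschitz gradients. We also use Alexandrov's theorem, in the form that $\partial f$ is differentiable almost everywhere. See Rockafellar and Wets (1998, Chapters 12 and 13).

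The set $Z=\{z:x(z)\in\Pi\}$ is compact. The supporting function at $x(z')$ with slope $y(z')$ falls short of $f$ at $x(z)$ by at most

$$E(z,z')=\langle x(z)-x(z'),\,y(z)-y(z')\rangle\le\|z-z'\|_2^2.$$

Covering $Z$ by cubes of side $\sqrt{\varepsilon/d}$, and choosing one point of $Z$ in each, proves the first claim.

Now suppose that the Hessian vanishes almost everywhere on $\Pi$. At almost every $z\in Z$, the derivative $S=Dx(z)$ exists and is symmetric. If $\partial f$ has derivative zero at $x(z)$, then $S=I$. The remaining points of $Z$ are mapped by $x$ into a null set, so the area formula gives $\det S=0$ at almost all of them. Thus $S(I-S)$ is singular almost everywhere on $Z$.

Fix $K\ge1$, and use a grid of side $\rho=K\sqrt\varepsilon$. Call a cube *good* if it contains such a point $z_0$, and the linearization of $x$ at $z_0$ has error at most $\rho/K^2$ throughout the cube. Almost every point of $Z$ meets this condition for all sufficiently small $\rho$. Since $Z$ is compact, the other cubes meeting $Z$ have total volume $o(1)$. They require only $o(\varepsilon^{-d/2})$ vectors.

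On a good cube,

$$E(z,z')=\langle z-z',\,S(I-S)(z-z')\rangle+O(\varepsilon).$$

Cover the cube by $O(K^{d-1})$ tubes of width $\sqrt\varepsilon$, parallel to a null vector of $S(I-S)$. Within each tube, $E=O(\varepsilon)$. There are $O(\rho^{-d})$ good cubes, so they require $O(\varepsilon^{-d/2}/K)$ vectors for accuracy $O(\varepsilon)$. These constants do not depend on $K$, which is arbitrary. □

**Proof of Theorem 2.** (1) It suffices to treat a compact subsegment $\pi_s$, $0\le s\le1$, of the open segment. Its points are coordinatewise comparable: $C^{-1}\pi_0\le\pi_s\le C\pi_0$ for some $C$.

The value of each policy is affine in $s$ and in the bonus $c$ separately, with uniformly bounded coefficients. For a large $K$, adding $K(s^2+\|c\|_2^2)$ makes all these functions convex. Let $F$ be their supremum after this addition. Fix $c$ for which Lemma 2 holds.

*Step 1: The ties have finite total weight.* Consider only histories with $\pi_0M_w\ne0$, and give them weight $\omega(w)=\beta^{|w|}|\pi_0M_w|$. Call $w$ a *first tie at $s$* if, starting from $\pi_s$, every action in $w$ is the only optimal one when taken, but at least two actions are optimal after $w$. The first ties at a given $s$ are mutually exclusive, and every optimal policy can reach all of them.

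Fix $(a,j)$. Consider the first ties at $s$ whose length is congruent to $j$ and at which $a$ is optimal. Choose one optimal policy that takes $a$ at all these ties, and another that takes a different action at all of them. Let them agree outside the subtrees that begin at these ties. By Lemma 1, their $(a,j)$-counts differ by at least $\kappa/C$ times the total weight of these ties. This difference is at most $\operatorname{diam}\partial F(s,c)$.

Sum over $(a,j)$ and $s$. If $m_t$ is the total weight of pairs $(s,w)$ such that $w$ is a first tie at $s$ of length $t$, we obtain

$$\sum_{t\ge0}m_t<\infty.\tag{5}$$

There are finitely many histories of each length. Hence the set $S_T$ of points having a first tie of length less than $T$ is finite.

*Step 2: The curvature outside $S_T$ tends to zero.* For a history $w$ of length $T$, let $I_w$ be the set of $s\in(0,1)$ at which each action of $w$ is the only optimal one when taken. This set is open. At any of its boundary points in $(0,1)$, some proper prefix of $w$ is a first tie. Thus $I_w$ is a finite union of intervals.

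On each component of $(0,1)\setminus S_T$, the first $T$ periods of the optimal policy are fixed. There,

$$V(\pi_s)=\text{an affine function of }s+\beta^T\sum_{w:\,s\in I_w}V^{(T)}(\pi_sM_w).$$

The convex function $s\mapsto V^{(T)}(\pi_sM_w)$ has Lipschitz constant $O(|\pi_0M_w|)$, uniformly in $T$ and $w$. If $\nu$ is the second-derivative measure of $s\mapsto V(\pi_s)$, it follows that

$$\nu\big((0,1)\setminus S_T\big)\le C'\sum_{|w|=T,\ I_w\ne\varnothing}\omega(w).\tag{6}$$

For each history in this sum, put $s=\inf I_w$. If $s>0$, assign $w$ to $(s,w')$, where $w'$ is its prefix that is a first tie at $s$. All histories assigned to the same pair occur under one policy, namely the optimal policy immediately to the right of $s$. Their total weight is therefore at most $\beta^{T-|w'|}\omega(w')$. Likewise, the histories with $s=0$ have total weight at most $\beta^T$.

The sum in (6) is consequently at most

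$$\beta^T+\sum_{t<T}\beta^{T-t}m_t,$$

which tends to zero by (5). Hence $\nu$ is concentrated on the countable set $\bigcup_TS_T$.

(2) By part (1), on any fixed line through the interior of the simplex, the pointwise second derivative vanishes almost everywhere for almost every bonus. Apply Fubini's theorem in each of $n-1$ coordinate directions. For almost every bonus, the Hessian has zero diagonal almost everywhere. It is positive semidefinite, so it vanishes. Lemma 3 completes the proof. □

**Proof of Lemma 4.** Under an arbitrary policy, call a close *valid* if the $L$ actions ending with it form a routine. The bit at *end* has been revealed only if it was created at $(m,1,a_{\bar m})$ by $a_m$ and then carried through routine $m$. An invalid close therefore multiplies $\sigma$ by a fair bit that is never revealed and never used again.

Observations reveal only state types and certain freshly drawn coins and bits. They reveal nothing about the initial register or the randomness used in applying matrices to it. Apart from multiplication by mask and key bits, the bias always occupies one slot and has the form $(h',o,1)$, with $\|h'\|_\infty\le1$ and $|o|\le\eta$.

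The posterior mean of the label in a guess state thus has three properties:

- Its absolute value is at most $(1+\eta)/|J|$ under any policy.
- It is zero if any close was invalid.
- Its absolute value is at least $(1-\eta)/|J|$ under an obedient policy, because all the mask and key bits used are then known.

The last property gives the required gap in a guess state, where every disobedient action earns at most zero.

Consider an obedient history ending in a working state in period $t$, in a routine that begins in period $t_0$. Put

$$\Gamma=\beta^{t_0+L-t}\frac{1-p}{1-p\beta^L}\ge\beta^L(1-p).$$

An obedient continuation earns at least $\Gamma(1-\eta)/|J|$.

After a disobedient action, the next close is either invalid or later than period $t_0+L-1$, if it occurs at all. Valid closes are at least $L$ periods apart. A guess following the $i$th subsequent close can therefore have positive expected reward only in period $t_0+iL+1$ or later. The probability of such a guess is at most $p^{i-1}(1-p)$. The disobedient action thus has value at most $\beta\Gamma(1+\eta)/|J|$. Since $\beta(1+\eta)<1-\eta$, there is a uniform positive gap. □

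**Proof of Lemma 5.** Condition on the history before the routine and on $m$. At step $t$, condition further on the coins of steps before $t$. These determine the action at step $t$.

The current coin and mask bit are fresh. The key bits are independent and fair, because each transition moves them injectively and fills the remaining nodes with fresh bits. All these components are independent of the data register.

For $t\le\ell$, the register has bias $y$. For $t>\ell$, its sign has been multiplied by the mask bit of step $\ell$, which is no longer in the state. Its bias is then zero. Thus the state has distribution $\pi[y]$ for $t\le\ell$ and $\pi[0]$ for $t>\ell$, independently of the current action.

Let $b=1+\vartheta\beta^2$. By (3), either routine earns

$$F_g(y)=\pi[y]\big(b(g^{a_0}+g^{a_1})+\beta^\ell g^{\rm mask}\big)+\pi[0]\big(\beta^{\ell+1}b(g^{b_0}+g^{b_1})+\beta^{L-1}g^{\rm close}\big).$$

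For the posterior, condition instead on all observations in the routine. The $\ell$ actions of type $b$ return the occupied slot to position $0$. Only the first, $b_m$, multiplies its contents by a matrix. The sign is also multiplied by the mask bit of step $\ell$ and by the key bit revealed at the start. Both are known, and their product with $s$ is the required fair sign $s'$. Close refreshes the other components without revealing them. The two stated posteriors follow from the transition rules. □

**Proof of Theorem 3.** Take the open ball about $g^\circ$ of radius $\min\{1,(1-\beta)\Delta/2\}$. By Lemma 4 and (1), for every $g$ in the ball, every optimal policy from $\pi(h)$ is obedient. It remains to evaluate obedient policies that act optimally in the sink.

Consider a guess whose label has mean $s'z$, where $z>0$ and $s'$ is a known fair sign. Including the subsequent value of the sink, its expected value is $K_g+\chi_gz$. Here $K_g$ is a constant, and

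$$\chi_g=\tfrac14\big(g^{a_0}_{+}-g^{a_0}_{-}+g^{a_1}_{-}-g^{a_1}_{+}\big)>0.$$

By Lemma 5, the first routine earns $F_g(y(h,0))$. The bias at the start of any later routine is a fair sign times a vector determined by the previous choices. Since $F_g$ is affine, each later routine earns $F_g(0)$ in expectation. This remains true when the next choice depends on that sign, because $F_g$ is the same for both choices.

The guess follows routine $i$ with probability $p^{i-1}(1-p)$ and is discounted by $\beta^{iL}$. For choices $m_1,\ldots,m_i$, it has

$$z=\big(1+\tau\gamma^{-(i-1)}hC_{m_1}\cdots C_{m_{i-1}}r_{m_i}\big)/|J|.$$

Stopping is independent of everything else, so we may define all the $m_i$ by supposing that it never occurs. Since $p\beta^L=\gamma$, the total value is

$$\phi_g(h)+\lambda_g\,\mathbb E\sum_{i\ge1}hC_{m_1}\cdots C_{m_{i-1}}r_{m_i},\qquad\lambda_g=\frac{\beta^L(1-p)\tau\chi_g}{|J|}.$$

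The function $\phi_g$ is affine and does not depend on the policy. Subject to $m_1=m$, the expectation has maximum $W_m(h)$, attained by a deterministic sequence. This proves (2) and identifies the optimal actions. With rational inputs, every parameter of the construction can be chosen rational. □

**Proof of Theorem 4.** Let $E_m$, $m=0,1$, be the set of indices $i$ such that the $i$th Turing machine halts on input $i$ with output $m$. These sets are disjoint and recursively enumerable. By diagonalization, no computable function $\mathbb N\to\{0,1\}$ equals $m$ on $E_m$ for both $m$. Call any function with this property a *separator*. Infinitely many indices lie outside $E_0\cup E_1$, for otherwise enumeration would give a computable separator.

Every recursively enumerable set is Diophantine (see Matiyasevich 1993). Hence there is an integer polynomial $D(i,m,z_1,\ldots,z_q)$, with $q\ge1$, such that $i\in E_m$ exactly when $D(i,m,z)=0$ for some $z\in\mathbb N^q$.

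Construct a switching system with stages $0,\ldots,q$ and counters $(i,m,z)$. Initially $m=0$ and $z=0$. In stage $0$, the letter read is added to $m$, and stage $1$ begins. In stage $j\ge1$, letter $1$ increments $z_j$ and letter $0$ ends the stage. Ending stage $q$ pays $1-2D(i,m,z)^2$ and sets the system's vector to zero. There are no other payments.

These operations are linear. Represent the counters by the vector of all their monomials of degree at most $2\deg D$, placed in a separate block for each stage. Increments and the payment are then linear maps. Multiply the two transition matrices by a small positive rational number so that their norms are below $\beta^L$. This does not change the sign of any payment.

Let $C_*$ be the matrix that increments $i$, scaled to have norm at most one. Let $h_0$ represent zero counters in stage $0$, and put $h_i=h_0C_*^i\in[-1,1]^N$. A sequence that never finishes earns zero. One that finishes earns a positive amount at a root of $D$ and a negative amount otherwise. Therefore,

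$$W_m(h_i)>0\ \text{ if } i\in E_m,\qquad W_m(h_i)=0\ \text{ otherwise}.\tag{7}$$

Apply Theorem 3, and add *preliminary states* consisting only of a data register. Their type is observed. Under any action, with probability $1/2$ the system stays preliminary and applies $(h,o,v)\mapsto(hC_*,o,v)$ in each slot. Otherwise, it enters a working state with the same register and fresh remaining components. The initial belief is preliminary, with bias $y(h_0,0)$.

At the center of the reward ball, give close reward $0$ in preliminary states and give other actions reward $-3$. At most one unit of positive reward can ever be earned, so close is strictly optimal there. By (1), this remains true in a sufficiently small ball.

Every optimal policy therefore reaches each belief $\pi(h_i)$ with positive probability, after a history computable from $i$. By (7) and Theorem 3, it must take $a_m$ there if $i\in E_m$. Both actions are optimal if $i\notin E_0\cup E_1$. Thus there are uncountably many optimal policies, and each computes a separator. This proves part (1).

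For part (2), we use the majority argument of Jockusch and Soare (1972). There are countably many algorithms. If the claim failed, one of them would compute a separator for a set of reward oracles of positive measure. By the Lebesgue density theorem, it would succeed on more than two thirds of some dyadic box.

Given $i$, simulate it on longer and longer initial segments of the oracles in that box. Stop when one binary answer has appeared on more than a third of the box. This must happen, and the answer is given by at least one successful oracle. We have obtained a computable separator, a contradiction. □

**Proof of Theorem 5.** Here $\ell=4$ and $L=10$. Choose $0<\zeta\le1/2$ with $(1+\zeta)/2<\beta^{10}$, and set

$$C_m=\begin{pmatrix}1/2&0\\-\zeta m/2&1/4\end{pmatrix},\qquad r_m=m\begin{pmatrix}1/2\\-\zeta/4\end{pmatrix}.$$

Then $\|C_m\|<\beta^L$. The function $\Psi(h,q)=h_1q-\zeta h_2q^2$ satisfies

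$$\Psi\big(h,(m+q)/2\big)=hr_m+\Psi(hC_m,q).$$

Iterating along the binary digits of $q$ gives $W(h)=\max_{0\le q\le1}\Psi(h,q)$. In particular,

$$W(\zeta x,1)=\zeta x^2/4,\qquad0\le x\le1.\tag{8}$$

Apply Theorem 3. Add two states, numbered $1$ and $2$, and two actions. Let $n$ be the resulting number of states. Old actions send the new states to the sink.

- *Probe* exchanges states $1$ and $2$ and leaves all others unchanged. In new state $i$, it shows $\theta\in\{1,\ldots,n\}$ with probability $(1+\mathbf 1_{\{\theta=i\}})/(n+1)$.
- *Load* draws the next state from $\pi((\zeta,1))$ if the current state is $2$, and from $\pi((0,1))$ otherwise. It reveals nothing.

Put $H=1/(1-\beta)$. At the center of the ball, probe earns $0$ in state $1$ and load earns $0$ in state $2$. All other new state-action pairs earn $-10H$. No reward exceeds one, so no value exceeds $H$. We have the following comparisons.

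- On old states, a new action has value at most $-9H$, whereas zero is attainable.
- If $\pi_1>0.9$, probe followed by load can earn at least $-2H$. Any other first action has value at most $-8H$.
- After that probe, every posterior gives state $2$ probability at least $0.8$. Load then has value at least $-2H$, and any other action has value at most $-7H$.

By (1), these strict preferences persist in a small ball. The value on old states is thus still given by (2). When $\pi_1>0.9$, the optimal policy begins with probe and load.

At a posterior $x$ following probe, (2) and (8) show that the value is an affine function of $x$ plus $\beta\lambda_g\zeta x_2^2/4$. Let $z$ be $\pi$ with its first two coordinates exchanged. Observation $\theta$ has probability $(1+z_\theta)/(n+1)$ and gives

$$x_2=\pi_1\frac{1+\mathbf 1_{\{\theta=2\}}}{1+z_\theta}.$$

Taking expectations yields (4), with $\mu_g=\beta^2\lambda_g\zeta/(4(n+1))$.

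Put $c_1=4$ and $c_i=1$ for $i>1$. The second derivative of (4) in a direction $v$ with $\sum_iv_i=0$ is

$$2\mu_g\sum_{i=1}^n\frac{c_i}{1+\pi_i}\left(v_1-\frac{\pi_1v_i}{1+\pi_i}\right)^2.$$

If it vanishes, the term $i=1$ gives $v_1=0$, and the other terms give $v=0$. The Hessian is therefore positive definite on the belief simplex.

For strictly positive beliefs with $\pi_1>0.9$, the gradient of the homogeneous value function is the unique maximizing vector in $U$. By the Hessian calculation, this gradient map is an analytic immersion. Its image lies in the frontier and has normal direction $\pi$ at the image of $\pi$. Its Gauss map is thus locally invertible with smooth inverse, and convexity makes the Gaussian curvature positive.

Finally, $V_g$ is strongly convex on a small ball of beliefs. An affine minorant can be within $\varepsilon$ of it only on a subset of that ball of diameter $O(\sqrt\varepsilon)$. Comparing volumes gives $\mathcal N(\varepsilon)=\Omega(\varepsilon^{-(n-1)/2})$. Lemma 3 gives the matching upper bound. □

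**Proof of Corollary 1.** Take the model of Theorem 4 or 5 with discount factor $\beta^k$. Add to its state a counter modulo $k$, initially zero and incremented in every period. At counter value zero, actions have their original effects and observations. At other values, they only advance the counter and reveal nothing. In these idle periods, the center reward is $0$ for one fixed action $a^\circ$ and $-1$ for all others.

Under any sufficiently small $k$-periodic perturbation, $a^\circ$ remains strictly optimal in idle periods. Let $g^a_j$ be the perturbed reward when both the counter and the period equal $j$ modulo $k$. Observed every $k$ periods, the process is the original POMDP with reward

$$g^a_0+P^a\sum_{j=1}^{k-1}\beta^jg^{a^\circ}_j.$$

This reward lies in the original ball when the perturbation is small. The values and optimal decisions at counter value zero are therefore those of the original model. In the first case, every optimal policy still computes a separator, so the proof of Theorem 4 applies. In the second, take any segment in the region where (4) holds. □

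## References

Alberti, G., L. Ambrosio, P. Cannarsa. 1992. On the singularities of convex functions. *Manuscripta Math.* **76** 421–435.

Anderson, R. A., G. Montúfar. 2026. The value function semi-algebraic set in partially observable Markov decision processes. arXiv:2606.03048.

Bandt, C., A. Kravchenko. 2011. Differentiability of fractal curves. *Nonlinearity* **24** 2717–2728.

Bean, J. C., R. L. Smith. 1984. Conditions for the existence of planning horizons. *Math. Oper. Res.* **9** 391–401.

Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** 227–236.

Falconer, K. J. 1988. The Hausdorff dimension of self-affine fractals. *Math. Proc. Cambridge Philos. Soc.* **103** 339–350.

Jockusch, C. G., R. I. Soare. 1972. $\Pi^0_1$ classes and degrees of theories. *Trans. Amer. Math. Soc.* **173** 33–56.

Madani, O., S. Hanks, A. Condon. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* **147** 5–34.

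Matiyasevich, Y. V. 1993. *Hilbert's Tenth Problem*. MIT Press, Cambridge, MA.

Mulmuley, K., U. V. Vazirani, V. V. Vazirani. 1987. Matching is as easy as matrix inversion. *Combinatorica* **7** 105–113.

Papadimitriou, C. H., J. N. Tsitsiklis. 1987. The complexity of Markov decision processes. *Math. Oper. Res.* **12** 441–450.

Rockafellar, R. T., R. J.-B. Wets. 1998. *Variational Analysis*. Springer, Berlin.

Ryan, S. M., J. C. Bean. 1989. Degeneracy in infinite horizon optimization. *Math. Programming* **43** 305–316.

Salomaa, A., M. Soittola. 1978. *Automata-Theoretic Aspects of Formal Power Series*. Springer, New York.

Shannon, C. E. 1949. Communication theory of secrecy systems. *Bell System Tech. J.* **28** 656–715.

Smallwood, R. D., E. J. Sondik. 1973. The optimal control of partially observable Markov processes over a finite horizon. *Oper. Res.* **21** 1071–1088.

Solomyak, B. 1998. Measure and dimension for some fractal families. *Math. Proc. Cambridge Philos. Soc.* **124** 531–546.

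Sondik, E. J. 1978. The optimal control of partially observable Markov processes over the infinite horizon: Discounted costs. *Oper. Res.* **26** 282–304.

Spielman, D. A., S.-H. Teng. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* **51** 385–463.

Turakainen, P. 1969. Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.* **21** 303–309.

Zhang, H. 2010. Partially observable Markov decision processes: A geometric technique and analysis. *Oper. Res.* **58** 214–228.
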